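# How Many Inequalities Does a Certified Privacy Accountant Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A certified accountant checks hockey-stick inequalities for one epoch at finitely many thresholds and composes the worst pair that obeys them. We determine how many thresholds it needs. Let $\delta\le10^{-6}$, $D=\log(1/\delta)$ and $1/D\le\varepsilon\le D$, and suppose that $E\ge2$ copies of a pair are $(\varepsilon,\delta)$-differentially private. For $\eta$ between $D^{-1/2}$ and a small absolute constant, certifying $((1+\eta)\varepsilon,2\delta)$ takes $\Theta(\eta^{-1/2}\log E+\eta^{-1}\log\min\{E,D\})$ thresholds in the worst case. One grid serves all pairs, and the lower bound applies to every finite dominating pair. With $\varepsilon$, $\delta$ and the number $N$ of thresholds fixed, the worst-case certified epsilon is $\Theta(E^{1/(2N-1)})$. Shuffled Gaussian training also suffers a polynomial loss. With $T\to\infty$ batches and suitable noise and epoch counts, its adaptive transcript is $(0,\delta)$-private, while $N$ thresholds certify no epsilon below $T^{2/(7(N+3)^2)-o(1)}$.

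## I. INTRODUCTION

An accountant that checks a privacy curve at finitely many points must assume the worst between them. It pays for that assumption once per epoch. A gap that is invisible in one epoch can therefore decide the guarantee for a long run.

The accountant of [1] for shuffled Gaussian training has this form. For every conditional epoch pair it verifies

$$H_{t_j}(P,Q)\le d_j^+,\qquad H_{t_j}(Q,P)\le d_j^-,\qquad 1\le j\le N,\tag{1}$$

at $N=556$ equally spaced thresholds. Its Theorem 1 then composes the least private pair consistent with (1). Sharper values $d_j^\pm$ would improve the output. We ask what loss remains when those values are exact and the thresholds are placed optimally.

Suppose that $E\ge2$ copies of $(P,Q)$ are $(\varepsilon,\delta)$-private, where $\delta\le10^{-6}$, $D=\log(1/\delta)$ and $1/D\le\varepsilon\le D$. For small $\eta\ge D^{-1/2}$, the worst-case number of thresholds needed to certify $((1+\eta)\varepsilon,2\delta)$ is

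$$\Theta\!\left(\frac{\log E}{\sqrt\eta}+\frac{\log\min\{E,D\}}{\eta}\right).\tag{2}$$

The two terms have different causes. Small privacy losses act through their variance, so a gap between thresholds costs the square of its relative width. Rare large losses can all move to the top of a gap, so the cost there is linear.

A bounded certificate loses polynomially. At fixed $\varepsilon$ and $\delta$, the best certified epsilon has worst-case order $E$ with one threshold, $E^{1/3}$ with two and $E^{1/5}$ with three. A polynomial loss also occurs for the mechanism of [1], when the number $T$ of batches grows and the noise satisfies $\sigma^2=7/\log T$. When $T$ and $\sigma$ are fixed, the loss is an iterated logarithm, and we find its leading constant.

Section III states the results. Section IV describes the pairs that a certificate cannot exclude. Section V proves the general lower bounds, Section VI matches them, and Section VII treats shuffled training.

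## II. RELATED WORK AND CONTRIBUTION

Composition from one inequality is solved exactly by Kairouz, Oh, and Viswanath [3]. The moments accountant [4] showed that this summary can waste a logarithmic factor. Ghazi and Issa [5] add a total-variation constraint, and Cadir, Najib, and Shkel [6] compose two general constraints. The preprint [7] approximates tradeoff curves by several constraints and reports that the composed gap closes quickly in examples. To our knowledge, no earlier work determines the necessary number of constraints.

The endpoint spread of Section IV is the construction of Doroshenko et al. [8], who prove it optimal on a given grid. Gopi, Lee, and Wutschitz [9] control rounding error by a coupling and a concentration inequality, on a uniform grid whose size grows as $\sqrt E$. We start from the same coupling idea, but let the mesh grow with the loss, and obtain logarithmic size for arbitrary pairs. Ghazi et al. [10] speed up composition by discretizing again at intermediate stages. Our bounds concern the information supplied about a single epoch.

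Two ideas have precedents in information theory. Approximating a binary-input channel from above with $N$ outputs has worst-case additive cost of order $N^{-2}$ in mutual information [11]. The same effect produces $\eta^{-1/2}$ in (2). Hard instances that spread a divergence over many scales appear in the quantization bounds of Pensia, Jog, and Loh [12], which concern approximation from below.

Section VII uses the antipodal pair and the maximum statistic of Chua et al. [2]. Its bound on the true privacy loss adapts the random-replacement argument of Balle et al. [13].

## III. MODEL AND MAIN RESULTS

For real $t$, put $H_t(P,Q)=\sup_F\{P(F)-e^tQ(F)\}$. A pair is $(\varepsilon,\delta)$-*private* if both ordered divergences at $\varepsilon$ are at most $\delta$. One pair *dominates* another if its forward divergence is at least as large at every real $t$. Domination controls both orders and is preserved by adaptive composition [14, Thm. 10].

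An $N$-*certificate* for a pair is a list of true inequalities (1) with $0\le t_1<\dots<t_N$. We allow real entries. The certificate is *exact* if all its inequalities are equalities. It *proves* $(\varepsilon',\delta')$ if the $E$-fold product of every pair obeying it is $(\varepsilon',\delta')$-private. A sound accountant that knows only (1) can report nothing stronger.

In the first two theorems,

$$E\ge2,\qquad 0<\delta\le10^{-6},\qquad D=\log(1/\delta),\qquad 1/D\le\varepsilon\le D.\tag{3}$$

A pair is *admissible* if its $E$-fold product is $(\varepsilon,\delta)$-private. The letters $c,C,\eta_0$ denote positive absolute constants, and $c,C$ may change between occurrences.

**Theorem 1** (Certificate size). *Assume (3).*

*(a) For each $0<\eta\le1$ there is a set of at most*
$$C\big(\eta^{-1/2}\log E+\eta^{-1}\log\min\{E,D/\eta\}\big)$$
*thresholds at which the exact certificate of every admissible pair proves $((1+\eta)\varepsilon,2\delta)$.*

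*(b) If $D^{-1/2}\le\eta\le\eta_0$, there is an admissible pair such that every certificate for it proving $((1+\eta)\varepsilon,2\delta)$ has*
$$N\ge c\big(\eta^{-1/2}\log E+\eta^{-1}\log\min\{E,D\}\big).$$

**Theorem 2** (A fixed number of thresholds). *Fix $N\ge1$ and $\varepsilon,\delta$ as in (3), and let $E\to\infty$. Every admissible pair has an $N$-certificate proving $(O(E^{1/(2N-1)}),2\delta)$. For some admissible pair, every $N$-certificate proving $(\varepsilon',1/2)$ has $\varepsilon'=\Omega(E^{1/(2N-1)})$. The implied constants depend only on $N,\varepsilon,\delta$.*

The last theorem concerns the model of [1]. Each epoch splits a fresh uniform permutation into $T\ge2$ equal batches. Each step releases the batch sum of an adaptively chosen query with values in the Euclidean unit ball, plus $\mathcal N(0,\sigma^2I)$ noise. A neighbor replaces one item by $\bot$, whose query value is zero. A certificate is *valid* if every conditional epoch pair obeys it. Write $\log_N$ for the $N$-fold iterated logarithm.

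**Theorem 3** (Shuffled Gaussian training). *Fix $0<\delta\le1/4$.*

*(a) For sufficiently large $T$, let $\sigma^2=7/\log T$ and $E=\lfloor\delta^2T^{3/7}/4\rfloor$. The transcript is $(0,\delta)$-private for every analyst and all neighbors. For every $N$, a valid $N$-certificate proving $(\varepsilon',1/2)$ has*
$$\varepsilon'\ge c\,\delta^2\,\frac{T^{2/(7(N+3)^2)}}{\sqrt{\log T}}-2.$$

*(b) Fix $T,\sigma,N$ and let $E\to\infty$. The infimum of the $\varepsilon'$ for which a valid $N$-certificate proves $(\varepsilon',\delta)$ is asymptotic to*
$$\frac E\sigma\sqrt{2\log E}\quad(N=1),\qquad\frac E\sigma\sqrt{\log_NE}\quad(N\ge2).$$

In (a), certifying any bounded epsilon thus takes $\Omega(\sqrt{\log T/\log\log T})$ thresholds. In (b), Gaussian composition bounds the true epsilon by $E/(2\sigma^2)+O(\sqrt E)$, so every fixed $N$ loses an unbounded factor. No improvement to the per-epoch analysis of [1] can remove either loss.

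## IV. THE PAIRS A CERTIFICATE ALLOWS

A certificate cannot see how probability is arranged between two consecutive thresholds. The worst arrangement puts all of it at the endpoints.

### A. The spread pair

Let $\ell=\log(dP/dQ)\in(-\infty,\infty]$ be the privacy loss under $P$. Let $L_m$ be a sum of $m$ independent copies, and put $L=L_E$. With $u(x)=(1-e^{-x})_+$,

$$H_t(P,Q)=\mathbb E\,u(\ell-t),\qquad H_\varepsilon(P^{\otimes E},Q^{\otimes E})=\mathbb E\,u(L-\varepsilon).$$

Every law with $\mathbb Ee^{-\ell}\le1$ is the loss law of some pair. Since $H_t(Q,P)=1-e^t+e^tH_{-t}(P,Q)$, a certificate bounds the forward profile at the *nodes* $\pm t_j$.

Define $\ell'$ as follows. If $\ell<-t_N$, put $\ell'=-t_N$. Otherwise round $\ell$ at random to one of its two adjacent nodes, counting $\infty$ as the last node, so that $\mathbb E[e^{-\ell'}\mid\ell]=e^{-\ell}$. The pair with loss $\ell'$ is the *spread pair*.

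**Lemma 4** (Endpoint spread [8]). *The spread pair has the same exact certificate as $(P,Q)$ and dominates every pair obeying that certificate.*

*Proof.* At a node $t$, the function $y\mapsto(1-e^ty)_+$ is affine on each rounding cell and vanishes for $y\ge e^{t_N}$. The profile at the nodes is therefore unchanged. As a function of $k=e^t$, the new profile equals one at zero, is affine between consecutive nodes and below the first, and is constant after the last. Every profile is convex and nonincreasing in $k$, which gives domination. ∎

A dominating pair with $N$ atoms is its own spread pair at the absolute values of its finite losses. It therefore yields a certificate with at most $N$ thresholds that proves the same guarantees. Thus all our lower bounds also apply to the number of atoms.

### B. Mixtures of randomized responses

Draw a public bias $x\in[0,1]$, and release a sign with mean $x$ under $P$ and $-x$ under $Q$. The loss has magnitude $2\operatorname{artanh}x$ and takes the positive sign with probability $(1+x)/2$. For $t\ge0$, both ordered divergences equal

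$$\tfrac12(1+e^t)\,\mathbb E\big(x-\tanh(t/2)\big)_+.\tag{4}$$

Suppose an open interval contains no $\tanh(t_j/2)$. By (4), a mean-preserving spread of $x$ from that interval to its endpoints preserves the certificate.

### C. Two standard inequalities

Let $\mathrm{BC}=\int\sqrt{dP\,dQ}$. If the $E$-fold product is $(\varepsilon',1/2)$-private, then
$$\tfrac12\le\int\min\{dP^{\otimes E},e^{\varepsilon'}dQ^{\otimes E}\}\le e^{\varepsilon'/2}\,\mathrm{BC}^E.$$
Hence

$$\varepsilon'\ge2E(1-\mathrm{BC})-2.\tag{5}$$

We also use the following case of Zaitsev's theorem [15, Thm. 1.1]. Let $W$ be a sum of independent real variables, each within $\tau$ of its mean, and let $W^*$ be normal with the same mean and variance. For all real $x$ and $y>0$,

$$\Pr(W>x+y)\le\Pr(W^*>x)+Ce^{-cy/\tau},\tag{6}$$

and the same holds with $W$ and $W^*$ exchanged.

## V. HARD PAIRS

Each hard pair is fixed before the thresholds are chosen. We then spread it inside the gaps of the given certificate, and write $L'$ for the resulting total loss.

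In Sections V-A and V-B, $D^{-1/2}\le\eta\le\eta_0$. Taking $\eta_0$ small makes $D$ as large as needed. To refute the guarantee $((1+\eta)\varepsilon,2\delta)$ it suffices to show

$$\Pr\big(L'\ge(1+2\eta)\varepsilon\big)\ge\delta^{1-\eta}.\tag{7}$$

Indeed, the divergence at $(1+\eta)\varepsilon$ is then at least $u(D^{-3/2})e^{\sqrt D}\delta>2\delta$.

### A. Rare large losses

Put $\gamma=(1+3\eta)D/\varepsilon$. Take the mixture whose loss magnitude is exponential with rate $\gamma$ with probability $1/E$, and zero otherwise. A Chernoff bound with parameter $(1-\eta)\gamma$ gives
$$\Pr(L>\varepsilon)\le\exp\{1/\eta-(1-\eta)(1+3\eta)D\}\le\delta,$$
because $1/\eta\le\eta D$. The pair is symmetric, so it is admissible.

Put $M=\min\{E,\lfloor D^{1/4}\rfloor\}$ and $\bar\varepsilon=(1-6\eta)\varepsilon$. Suppose that no threshold lies in $(a,b)$, where $\bar\varepsilon/M\le a<\bar\varepsilon$ and $b=(1+20\eta)a$. Then $2/\gamma\le b-a\le\varepsilon$.

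Spread the corresponding biases. By concavity of $\tanh$, a magnitude $t\in(a,b)$ moves to $b$ with probability at least $(t-a)/(b-a)$. The magnitudes in $[a+1/\gamma,a+2/\gamma]$ alone give
$$\Pr(\ell'=b)\ge\frac{(e^{-1}-e^{-2})e^{-\gamma a}}{2E\gamma(b-a)}\ge\frac{e^{-\gamma a}}{20DE}.$$

Write $\bar\varepsilon=ma+r$ with $m$ an integer and $0<r\le a$. Then $1\le m\le M-1$, $ma\ge\bar\varepsilon/2$, and $\Pr(\ell'\ge r)\ge e^{-\gamma r}/(2E)$.

Choose $m+1$ disjoint blocks of at least $E/(2M)$ epochs each. Consider the event that each of the first $m$ blocks contains one loss equal to $b$, the last contains one loss of at least $r$, and all other losses are zero. Since $(1-1/E)^E\ge1/4$, its probability is at least
$$\tfrac14(40MD)^{-M}e^{-\gamma\bar\varepsilon}\ge e^{-\sqrt D}\delta^{1-3\eta}\ge\delta^{1-\eta}.$$
On this event $L'\ge mb+r\ge(1+10\eta)\bar\varepsilon\ge(1+2\eta)\varepsilon$, which is (7).

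Every such interval must therefore contain a threshold. Taking $a=(1+20\eta)^i\bar\varepsilon/M$ for $i=0,1,\dots$ gives

$$N\ge\frac{\log M}{20\eta}\ge\frac c\eta\log\min\{E,D\}.\tag{8}$$

### B. Small losses on many scales

If $E<D^{12}$, then (8) already proves Theorem 1(b). Otherwise put
$$\alpha=\varepsilon E^{-1/3},\qquad\beta=\varepsilon E^{-1/4}\le\varepsilon D^{-3},\qquad w=\log(\beta/\alpha)=\tfrac1{12}\log E.$$
Define $v>0$ by $v/2+\sqrt{2Dv}=(1-3\eta)\varepsilon$.

Give the bias the density $\kappa x^{-3}$ on $[\alpha,\beta]$, where $\kappa=v/(4Ew)$, and put the remaining mass at zero. Then $4E\,\mathbb Ex^2=v$. The construction is valid because the density has mass at most $v/(4E\alpha^2)<1$.

For any bias in $[0,\beta]$ with $4E\,\mathbb Ex^2=v$, the total loss has mean $(1+O(\beta^2))v/2$ and variance $(1+O(\beta^2))v$. Each summand is within $6\beta$ of its mean. Thus (6), with $y=\eta\varepsilon$, has error at most $\delta^2$. Since $\beta^2\le D^{-4}$,
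$$\Pr(L>\varepsilon)\le\Phi(-\sqrt{2D})+\delta^2\le\delta,$$
and the pair is admissible.

Cut $[\alpha,\beta]$ at the points $\tanh(t_j/2)$ and $\alpha e^i$. This gives $n\le N+w+1$ cells, each of logarithmic length at most one. Spread every cell. A cell $[a,b]$ of logarithmic length $s$ increases $\mathbb Ex^2$ by
$$\kappa\int_a^b\frac{(x-a)(b-x)}{x^3}\,dx\ge\frac\kappa6(1-e^{-s})^3\ge\frac{\kappa s^3}{48}.$$
The lengths sum to $w$, so their cubes sum to at least $w^3/n^2$. As $\mathbb Ex^2=\kappa w$, spreading multiplies $v$ by at least $1+w^2/(48n^2)$.

Suppose this factor is at least $1+20\eta$. The mean of $L'$ plus $(1-\eta)\sqrt{2D}$ standard deviations is then at least
$$(1-O(\beta^2))(1+9\eta)(1-\eta)(1-3\eta)\varepsilon\ge(1+3\eta)\varepsilon.$$
By (6),
$$\Pr\big(L'>(1+2\eta)\varepsilon\big)\ge\Phi\big(-(1-\eta)\sqrt{2D}\big)-\delta^2\ge\delta^{1-\eta},$$
which is (7). A successful certificate therefore has $n>w/\sqrt{960\eta}$, and so $N\ge c\eta^{-1/2}\log E$. Choosing the harder of the two pairs proves Theorem 1(b). ∎

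### C. One more gap than there are thresholds

*Proof of the lower bound in Theorem 2.* Put $\Gamma=E^{1/(2N-1)}$ and $a_j=r\Gamma^{j-N}$ for $1\le j\le N$, where $r>0$ is small. Give the bias mass $r/(Ea_j^2)$ at each $2a_j$. These masses are at most $1/(r\Gamma)$, so for large $E$ at least half the mass remains, and we put it at zero.

Since $E\,\mathbb Ex^2=4Nr$, the total loss has mean and variance $O(Nr)$. For a sufficiently small $r=r(N,\delta)$ we have $\mathbb E\,u(L)\le\mathbb E|L|\le\delta$, so the pair is admissible.

One of the $N+1$ intervals $[0,a_1),[a_1,a_2),\dots,[a_N,1]$ contains no $\tanh(t_j/2)$. In each case the following change preserves (4) at every threshold.

- If it is $[0,a_1)$, move the mass at zero to $a_1$. Then $E\,\mathbb Ex^2\ge r^2\Gamma/2$.
- If it is $[a_j,a_{j+1})$, spread the atom $2a_j$ to its endpoints. At least a $1/\Gamma$ fraction reaches $a_{j+1}$, so $E\,\mathbb Ex^2\ge r\Gamma$.
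- If it is $[a_N,1]$, spread $2a_N$ to its endpoints. The bias equals one with probability at least $1/E$, so $\Pr(L'=\infty)>1/2$.

In the last case no finite epsilon is proved. In the other two, $1-\mathrm{BC}=1-\mathbb E\sqrt{1-x^2}\ge\mathbb Ex^2/2$, and (5) gives $\varepsilon'\ge r^2\Gamma/2-2$. ∎

## VI. GRIDS THAT MATCH THE LOWER BOUNDS

A private product forces its single-epoch loss to have small exponential moments after truncation. Those moments control the rounding error of a geometric grid.

Let $(P,Q)$ be admissible. By Lemma 4 it suffices to bound the product of its spread pair. We treat the forward order, since the same grid and argument apply to $(Q,P)$. Put
$$A=8\varepsilon,\qquad p=4D\delta,\qquad\lambda=\frac D{24\varepsilon},\qquad z=\ell\,\mathbf 1\{|\ell|\le A\}.$$
The largest threshold will always be $A$.

### A. From the run to one epoch

**Lemma 5** (Single-epoch moments). *With probability at least $1-2p$, all of $L_1,\dots,L_E$ lie in $[-4\varepsilon,4\varepsilon]$. Moreover,*

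$$E\Pr(|\ell|>A)\le4p,\qquad\mathbb Ee^{\pm\lambda z}\le e^{D/E}.\tag{9}$$

*If $E\ge D$, then*

$$|\mathbb Ez|\le24\varepsilon/E,\qquad\mathbb Ez^2\le C\varepsilon^2/(ED).\tag{10}$$

*Proof.* Every product of $m\le E$ copies is $(\varepsilon,\delta)$-private, and $u(\varepsilon)\ge1/(2D)$. Thus $\Pr(L_m>2\varepsilon)\le2D\delta$. The reverse divergence gives the same bound for $\{L_m<-2\varepsilon\}$ under $Q^{\otimes m}$, and this event is less likely under $P^{\otimes m}$. Hence $\Pr(|L_m|>2\varepsilon)\le p$.

We now use Ottaviani's argument. After a first exit from $[-4\varepsilon,4\varepsilon]$, the remaining sum lies in $[-2\varepsilon,2\varepsilon]$ with probability at least $1-p$, and then $|L|>2\varepsilon$. The exit probability is therefore at most $p/(1-p)\le2p$. Without an exit, every loss has magnitude at most $A$. So $E\Pr(|\ell|>A)\le-\log(1-2p)\le4p$.

The walk with steps $z_i$ also exits with probability at most $2p$. Restart it whenever it moves more than $4\varepsilon$ from its last starting point. Each such move has length at most $12\varepsilon$, so $\Pr(|\sum_iz_i|>12\varepsilon j)\le(2p)^j$. Since $e^{12\varepsilon\lambda}=\delta^{-1/2}$ and $2p\delta^{-1/2}\le1/2$,
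$$\big(\mathbb Ee^{\pm\lambda z}\big)^E\le\sum_{j\ge0}\delta^{-(j+1)/2}(2p)^j\le2\delta^{-1/2}\le e^D.$$
This proves (9). Jensen's inequality and $\cosh y\ge1+y^2/2$ give (10). ∎

Let $\ell^\circ$ be the loss after rounding only the values outside $[-A,A]$, and let $L^\circ$ be its $E$-fold sum.

**Lemma 6** (Outer cells). $\mathbb E\,u(L^\circ-\varepsilon)\le1.1\delta$.

*Proof.* The difference $\mathbb Eu(\ell^\circ-t)-\mathbb Eu(\ell-t)$ vanishes for $|t|\le A$ and is always at most $\Pr(|\ell|>A)$. Replace the $E$ losses one at a time, taking $t$ to be $\varepsilon$ minus the sum of the others. By Lemma 5, with probability at least $1-2p$ none of the others has been modified and $|t|\le5\varepsilon$. The total increase is at most $2pE\Pr(|\ell|>A)\le8p^2\le0.1\delta$. ∎

Write $\xi=\ell'-\ell$ on $[-A,A]$ and $\xi=0$ elsewhere. In a cell of width $w$, the variable $e^{-\xi}$ has conditional mean one and lies in $[e^{-w},e^w]$. Comparing it in convex order with the mean-one law on these two endpoints gives, for $s\ge1/2$,

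$$0\le\mathbb E[\xi\mid\ell]\le\frac{w^2}2,\qquad\mathbb E[e^{s\xi}\mid\ell]\le\frac{\cosh((s+\frac12)w)}{\cosh(w/2)}\le\cosh(2sw).\tag{11}$$

### B. Three ranges of loss

*Proof of Theorem 1(a).* Let $0<\rho\le1/24$ and $K=C_0D/\rho$, with $C_0$ a large absolute constant. Put $\tau=\varepsilon/K$ if $E\ge K^4$, and $\tau=\varepsilon/E$ otherwise. Use the following grid, including all range endpoints.

| Range | Thresholds | Spacing |
|---|---|---|
| Bottom | $[0,\varepsilon/E]$ | differences at most $\rho\varepsilon/E$ |
| Middle | $[\varepsilon/E,\tau]$ | ratios at most $1+\sqrt\rho$ |
| Top | $[\tau,A]$ | ratios at most $1+\rho$ |

This takes $O(\rho^{-1/2}\log E+\rho^{-1}\log\min\{E,K\})$ thresholds. Split the rounding errors according to the range containing $|\ell|$, so that
$$L'=L^\circ+\Xi_{\rm bot}+\Xi_{\rm mid}+\Xi_{\rm top}.$$

Always $\Xi_{\rm bot}\le\rho\varepsilon$. A top cell has width at most $\rho|z|$. Taking $s=\lambda/(2\rho)\ge1/2$ in (11) and using (9) gives $\mathbb Ee^{s\Xi_{\rm top}}\le e^D$. Therefore

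$$\Pr(\Xi_{\rm top}>144\rho\varepsilon)\le\delta^2.\tag{12}$$

The middle range matters only when $E\ge K^4$. Condition on the set of epochs with $|\ell_i|\le\tau$, and on $\ell_i^\circ$ for all other epochs. The $m$ losses in that set are independent copies of a variable $X$ with $|X|\le\tau\le1$. Let $W$ be their sum, and $W'$ their sum after middle rounding.

By (9), (10) and Markov's inequality, $\Pr(|\ell|\le\tau)\ge1/2$. Hence
$$m\,\mathbb EX^2\le\frac{C\varepsilon^2}D,\qquad\zeta:=\sqrt m\,|\mathbb EX|\le2\sqrt E\left(|\mathbb Ez|+\frac{\mathbb Ez^2}\tau\right)\le\frac{C\varepsilon}{DK}.$$
A middle cell has squared width at most $\rho X^2$. By (11), $0\le\mathbb EW'-\mathbb EW\le C\rho\varepsilon^2/D\le C\rho\varepsilon$.

For the middle rounding error $\xi$, both $\operatorname{Var}\xi$ and $|\operatorname{Cov}(X,\xi)|$ are at most $\rho\,\mathbb EX^2$. The second bound uses (11) and $|X-\mathbb EX|\le2$. The standard deviations $B,B'$ of $W,W'$ thus satisfy
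$$|B'^2-B^2|\le3\rho(B^2+\zeta^2).$$
Separating the cases $B\ge\zeta$ and $B<\zeta$ gives $|B'-B|\le6\rho B+\zeta\le C\rho\varepsilon/\sqrt D$.

Realize the normal approximations of $W$ and $W'$ with one standard normal $Z$. They differ by at most $C\rho\varepsilon$ unless $|Z|>2\sqrt D$, which has probability at most $\delta^2$. Apply (6) to both sums with $y=\rho\varepsilon$. Their summands lie in $[-\tau,\tau]$ and $y/\tau=C_0D$, so each error is at most $\delta^2$. For every real $x$,
$$\Pr(W'>x+C\rho\varepsilon)\le\Pr(W>x)+3\delta^2.$$

The function $u$ is nondecreasing with values in $[0,1]$. Integrating over its level sets, removing the conditioning, and using Lemma 6 and (12), we obtain
$$\mathbb E\,u\big(L'-(1+C\rho)\varepsilon\big)\le1.1\delta+4\delta^2\le2\delta.$$
Take $\rho=\eta/C$. ∎

### C. A fixed number of thresholds

*Proof of the upper bound in Theorem 2.* Take $t_j=A\Gamma^{j-N}$ with $\Gamma=E^{1/(2N-1)}$. In a cell $[a,b]\subseteq[-A,A]$, the conditional variance of $e^{-\ell'}$ is $(e^{-a}-e^{-\ell})(e^{-\ell}-e^{-b})$. Since $A$ is fixed,
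$$\mathbb E[\xi^2\mid\ell]=O\big((\ell-a)(b-\ell)\big).$$
The product on the right is at most $t_1^2$ in the central cell $[-t_1,t_1]$, and at most $\Gamma z^2$ elsewhere. By (10), $E\,\mathbb E\xi^2=O(Et_1^2+\Gamma)=O(\Gamma)$.

Also $\mathbb E\xi=\mathbb E(\xi+e^{-\xi}-1)=O(\mathbb E\xi^2)$. By Chebyshev's inequality, the total rounding error is $O(\Gamma)$ except with probability $\delta/2$. Lemma 6 completes the proof. ∎

## VII. SHUFFLED GAUSSIAN TRAINING

The preceding hard pairs were designed for the purpose. A fixed antipodal query already produces a similar obstruction. It attains the pair [2]
$$P_S=\frac1T\sum_{j=1}^T\mathcal N(2e_j,\sigma^2I),\qquad Q_S=\frac1T\sum_{j=1}^T\mathcal N(e_j,\sigma^2I).$$
Write $h(t)=H_t(P_S,Q_S)$. By Lemma 4, the spread of this pair obeys every valid certificate on the same thresholds. In both lower bounds below, $\ell'$ denotes its loss.

### A. A private run that small certificates miss

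*Proof of Theorem 3(a).* Put $\theta=2/\sigma$, so that $T=e^{7\theta^2/4}$.

We first bound the true privacy loss. Define a comparison run $V$. Each epoch places both the real item and $\bot$ in uniformly random slots of distinct batches. It fills the other slots uniformly with all but one of the common items.

Such an epoch arises from either neighboring dataset by shuffling and then overwriting a uniform slot outside the differing item's batch. Given the permutation and the incoming history, the likelihood ratio of the overwritten epoch to the original is an average of $T-1$ terms, one per eligible batch. Each term averages Gaussian likelihood ratios for mean displacements of norm at most two. Given the preceding releases, it has mean one and variance at most $e^{\theta^2}-1$.

The centered terms are orthogonal, so the chi-square divergence is at most $e^{\theta^2}/(T-1)\le2T^{-3/7}$. This also bounds the KL divergence, and by convexity the bound survives hiding the permutation. By the chain rule and Pinsker's inequality, $V$ is within total variation $\sqrt{ET^{-3/7}}\le\delta/2$ of both transcripts. They are therefore $(0,\delta)$-private.

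Next we bound $h$ from below. For $0\le s\le\theta^2/4$, put
$$t(s)=\tfrac1{16}e^{s-\theta^2/4},\qquad y=2\theta+s/\theta,\qquad p_i=\Phi(i\theta/2-y)\quad(i=0,1,2).$$
Monotonicity of Gaussian likelihood ratios gives $p_2\ge16Tt(s)p_0$ and $p_2\ge e^{5\theta^2/8}p_1$. Also $Tp_0\le Te^{-2\theta^2}\to0$. Testing whether some coordinate exceeds $\sigma y$ shows, for large $T$, that
$$h(t(s))\ge(p_2-p_1)(1-p_0)^{T-1}-2t(s)(p_1+Tp_0)\ge p_2/2.$$
The lower bound on the Gaussian tail now gives

$$t(s)\,h(t(s))\ge\frac c\theta\,T^{-3/7}e^{-s^2/(2\theta^2)}.\tag{13}$$

Let $n=N+3$, and divide $0\le s\le\theta^2/n$ into $n$ equal parts. The interior of one part maps to an interval $(a,b)$ that contains no threshold, with $b/a=e^{\theta^2/n^2}$ and $b\le1$.

The spread pair has no loss in $(a,b)$. When $\ell'\ge b$, we have $u(\ell'/2)\ge b/4$ and $u(\ell'/2)\ge u(\ell'-a)/2$. Its coefficient $\mathrm{BC}$ therefore satisfies
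$$1-\mathrm{BC}\ge\tfrac12\mathbb E\,u(\ell'/2)^2\ge\tfrac b{16}\,\mathbb E\,u(\ell'-a)\ge\tfrac b{16}\,h(a).$$
By (5) and (13), $\varepsilon'\ge c\delta^2\theta^{-1}e^{\theta^2/(2n^2)}-2$. Substituting $\theta^2=\frac47\log T$ proves the claim. ∎

### B. Fixed noise

*Proof of Theorem 3(b).* Revealing the permutation bounds every conditional epoch, in both orders, by the Gaussian profile [1, Sec. IV-C]
$$g(t)=\Phi\big(-\sigma t+\tfrac1{2\sigma}\big)-e^t\,\Phi\big(-\sigma t-\tfrac1{2\sigma}\big).$$
Thresholding the first coordinate gives $h(t)\ge g(t+\log T)/T$. Both $g(t)$ and $h(t)$ are therefore $\exp\{-(1+o(1))\sigma^2t^2/2\}$ as $t\to\infty$.

For the upper bound, choose $g(t_N)=\delta/(2E)$, and $g(t_j)=1/t_{j+1}$ for $j<N$. Then

$$\sigma t_N\sim\sqrt{2\log E},\qquad\sigma t_j\sim\sqrt{\log_{N-j+1}E}\quad(j<N).\tag{14}$$

Use the exact certificate of the Gaussian pair, which is valid. Its spread has infinite loss with probability $\delta/(2E)$. For large $E$, it has loss $t_{j+1}$ with probability at most $g(t_j)/u(1)\le2/t_{j+1}$. Over the run, the finite losses above $t_1$ thus have total mean at most $2NE$. By Markov's inequality and symmetry, the certificate proves $(Et_1+4NE/\delta,\delta)$.

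For the lower bound, suppose a valid certificate proves $(EY,\delta)$. We may assume $Y=O(\sqrt{\log_NE})$. The antipodal spread has $\Pr(L'>EY+1)\le\delta/u(1)\le0.4$.

Every loss satisfies $\Pr(\ell'\le-x)\le e^{-x}$. By Chebyshev's inequality, the negative parts sum to at most $2E$ except with probability $2/E$. For $E\ge20$,

$$\Pr\Big(\sum_i(\ell_i')_+>E(Y+3)\Big)\le\tfrac12.\tag{15}$$

Put $t_{N+1}=\infty$. Since $\mathbb Eu(\ell'-t_j)=h(t_j)$, we have $\Pr(\ell'\ge t_{j+1})\ge h(t_j)$. If $Eh(t_j)\ge10$, then at least $Eh(t_j)/2$ epochs have such a loss with probability at least $0.6$. Thus (15) forces
$$h(t_j)\le\max\Big\{\frac{10}E,\ \frac{2(Y+3)}{t_{j+1}}\Big\},\qquad1\le j\le N.$$
Because $\log(Y+3)=o(\log_NE)$, downward induction from $j=N$ shows that each $t_j$ is at least $1-o(1)$ times its value in (14).

Finally, no loss lies in $(-t_1,t_1)$, so $\Pr(\ell'\ge t_1)\ge1-e^{-t_1}\to1$. Another use of (15) gives $Y+3\ge(1-o(1))t_1$. ∎

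## VIII. LIMITATIONS

The constants are not optimized. Theorem 1(b) requires very small $\delta$, and Theorems 2 and 3 are asymptotic. They do not narrow the numerical brackets of [1] at $T=1000$ or show that its 556 thresholds are inadequate there. We do not determine the optimal size for $\eta<D^{-1/2}$, or the optimal exponent in Theorem 3(a).

The upper bounds in Theorems 1 and 2 measure only the cost of replacing one pair by finitely many inequalities. Bounding a family of analysts by a single pair can have a separate cost. The lower bounds apply to accountants that summarize an epoch by (1) or by a finite dominating pair. An accountant that also certifies moments, or analyzes several epochs jointly, may avoid them. The proofs have not been machine checked.
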